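# How steep is the visible area? An energy bound independent of the number of vertices

Claude

*Autonomous unpublished manuscript*

***Abstract*— The area visible to an observer in a polygon is a locally Lipschitz function of the observer's position away from the reflex vertices, but the Lipschitz constant can grow linearly with the number $n$ of vertices. We show that this growth disappears in mean square. If the polygon $Q$ has diameter $D$ and $h$ holes, then on every disk whose double lies in $Q$ the integral of the squared gradient is at most $C(h+1)D^2\,\mathrm{area}(Q)$, with $C$ an absolute constant. The estimate extends to all bounded, finitely connected planar domains, with no assumption on the boundary. Both the exponent $2$ and the linear dependence on $h$ are optimal.**

## I. INTRODUCTION

Suppose that an observer stands in a nonconvex room, at some distance from its corners, and takes a small step. Does the visible area typically change faster when the room is more complicated? We model the room as a polygon $Q$ with $n$ vertices, $h$ holes and diameter $D$. The observer is a point $p$ with unlimited omnidirectional vision, and $V(p)$ is the area that it sees. Each visible corner that hides part of the room contributes one term to $\nabla V(p)$, and there can be on the order of $n$ such terms. We ask how large their sum can be on average.

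Ganguli, Cortés and Bullo [1] proved that, in a simple polygon, $V$ is locally Lipschitz away from the reflex vertices, and they used its generalized gradient to steer the observer. Their Lipschitz constant is a sum over the occluding corners. Banzal, Cortés and Martínez [2] extended the analysis to polygons with holes and to the visible part of a target region. Pham et al. [3] derive oscillation and Poincaré estimates for weighted visible areas, assuming that the visible region varies in a Lipschitz manner. The study of the continuity of $V$ on general sets goes back to Beer [4]. For simply connected sets, Balko et al. [5] bound the mean value of $V$ by a constant times the area of the largest convex subset. We know of no earlier mean-square bound on $\nabla V$ that is independent of $n$.

Our methods come from harmonic analysis. Since $V$ is an average over directions of the squared distance to the wall, the velocity averaging lemma [6] gives $V$ half a derivative in $L^2_{\rm loc}$. To obtain a full derivative we expand the square and sort pairs of lines of sight by their angle, as in Córdoba's estimate for the Kakeya maximal function [7]. That argument loses a logarithm, and here the loss is real if the terms of $\nabla V$ are replaced by their lengths. We avoid it by combining the usual cancellation argument for singular integrals [8] with a packing property of occluding corners.

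We obtain three results. The first is the estimate
$$\int_{B(p_0,\rho)}\|\nabla V\|^2\le C(h+1)\,D^2\,\mathrm{area}(Q)\qquad\text{whenever } B(p_0,2\rho)\subset Q .$$
A version of it holds up to the walls, provided that reflex vertices are avoided. The second is an extension to every bounded, finitely connected planar domain, where $V$ belongs to $W^{1,2}_{\rm loc}$ and is differentiable almost everywhere. Thus the gradient followed in [1] exists almost everywhere even inside the Koch snowflake. The third is optimality. Among polygons of diameter at most $9$ containing $B(0,2)$, the largest $L^s$ norm of $\nabla V$ on $B(0,1)$ has order $\sqrt{h+1}$ if $1\le s\le2$ and $n\ge 4h+20$. It has order $n^{1-2/s}$ if $s\ge2$, $h=0$ and $n\ge20$.

Section II treats the area seen through a single segment and contains the main argument. Section III deduces the estimates for polygons and for general domains. Section IV constructs the extremal environments.

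## II. THE AREA VISIBLE THROUGH A DOOR

A *polygon with $h$ holes* is a compact connected region $Q$ bounded by $h+1$ disjoint simple closed polygonal curves. It is *simple* if $h=0$. We write $\mathring Q$ for its interior, $n$ for its total number of vertices and $D$ for its diameter. A vertex is *reflex* if the angle of $Q$ there exceeds $\pi$. Let $A$ denote area, let $B(p,r)$ be an open disk, and put
$$S(p)=\{q\mid [p,q]\subset Q\},\qquad V_T(p)=A(S(p)\cap T),\qquad V=V_Q,$$
where $T\subset Q$ is a Borel set. The letters $C$ and $c$ denote positive absolute constants.

In this section we fix a nonempty open segment $e\subset\mathring Q$ on the line $y=2$, called the *door*. We also fix $H>2$ and a Borel set $E\subset\mathring Q\cap\{2<y\le H\}$. The observer ranges over the strip $|y|<1$, which need not lie in $Q$.

*Definition 2.1:* For $q\in E$, let $J(q)=\{z\in e\mid [q,z]\subset\mathring Q\}$, an open subset of $e$. A *wedge with apex $q$* is an open cone
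$$W=\{q+t(z-q)\mid z\in J,\ t>0\},$$
where $J$ is a connected component of $J(q)$. A *corner* is an endpoint of $e$ or a vertex of $Q$ in the half-plane $y\ge2$.

There are at most $n+2$ corners. The first statement below is standard; see [5, Lemma 2.3] for $h=0$.

*Lemma 2.2:* For $q\in E$, the following hold.

(i) There are at most $h+1$ wedges with apex $q$, and they are disjoint.

(ii) If $z\in\overline e\setminus J(q)$ and $[q,z]\subset Q$, then $[q,z]\setminus\{q\}$ contains a corner. In particular, each side of a wedge passes through a corner strictly below the apex.

(iii) No wedge contains a corner.

*Proof:* Disjointness is clear. Choose points $z_1,\dots,z_k$, from left to right, in distinct components of $J(q)$. The triangle $qz_iz_{i+1}$ has its boundary in $\mathring Q$ but is not contained in $\mathring Q$. Its interior therefore contains a bounded component of $\mathbb R^2\setminus\mathring Q$. These interiors are disjoint, so $k-1\le h$.

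In (ii) we may assume that $z\in e$. Then $[q,z]$ meets $\partial Q$, and the first such point $v$, counted from $q$, differs from $q$ and $z$. If $v$ were interior to an edge, the segment would be transversal to that edge and would leave $Q$. Hence $v$ is a vertex. The assertion about sides follows because $Q$ is closed.

Finally, the part of a wedge in $y\ge 2$ lies in $\mathring Q$ and meets the line $y=2$ inside $e$. This gives (iii). ∎

Define a measure $\nu$ on the set $\mathcal W$ of wedges by
$$\int g\,d\nu=\int_E\ \sum_{W\text{ with apex }q}g(W)\,dq .$$
The quantities used below are measurable, since the endpoints of the component of $J(q)$ containing a given rational point of $e$ are semicontinuous in $q$. By Lemma 2.2(i),
$$\nu(\mathcal W)\le(h+1)A(E).\tag{1}$$
This is the only way in which the number of holes enters the upper bound. The area of the part of $E$ seen from $p$ through the door is
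$$F(p)=\int \mathbf 1_W(p)\,d\nu(W).\tag{2}$$

We write a nonhorizontal line as $x=\ell(y)=a+my$, identify it with $(a,m)\in\mathbb R^2$, and call $m$ its slope. The left and right sides of a wedge $W$ lie on lines $\ell_W^-=(a_W^-,m_W^-)$ and $\ell_W^+=(a_W^+,m_W^+)$. The *width* of $W$ is $\delta_W=a_W^+-a_W^->0$. If the apex has height $Y$, then
$$\ell_W^+(y)-\ell_W^-(y)=\delta_W\,(Y-y)/Y.\tag{3}$$

The next lemma says that nearly parallel sides of wide wedges cannot accumulate at the observer.

*Lemma 2.3 (Packing):* Let $y\in(-1,1)$, let $\sigma\in\{-,+\}$, and let $\mathcal G\subset\mathcal W$ be measurable. Let $\mu$ be the image of $\nu|_{\mathcal G}$ under $W\mapsto\ell_W^\sigma(y)$.

(i) The measure $\mu$ has a density bounded by $2(n+2)H^2$.

(ii) Let $\delta>0$. If all $W\in\mathcal G$ have $\delta_W\ge\delta$, and their slopes $m_W^\sigma$ lie in an interval of length $4\delta$, then the density is bounded by $18H^2$.

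*Proof:* By reflection we may take $\sigma=-$. For a corner $v$, let $r_v>1$ be its height minus $y$. For $p=(x,y)$ and $t>r_v$, put
$$q_v(x,t)=p+\frac{t}{r_v}(v-p).$$
This parametrizes the open half-plane above $v$, with Jacobian of absolute value $(t-r_v)/r_v$.

Let $\Theta_v(x)$ be the set of $t>r_v$ such that $q_v(x,t)$ is the apex of a wedge of $\mathcal G$ whose left side passes through $v$. Such a wedge is unique and satisfies $\ell_W^-(y)=x$. By Lemma 2.2(ii), every wedge of $\mathcal G$ arises in this way. Hence $\mu\le f(x)\,dx$, where
$$f(x)=\sum_v\int_{\Theta_v(x)}\frac{t-r_v}{r_v}\,dt .$$

Fix $x$ such that $p$ is not collinear with two corners; this excludes finitely many values. List the corners with $\Theta_v(x)\neq\emptyset$ as $v_1,\dots,v_k$, so that the lines $pv_i$ have slopes $m_1<\dots<m_k$. Put $r_i=r_{v_i}$ and $R_i=\sup\Theta_{v_i}(x)\le2H$. Then
$$f(x)\le\sum_{i=1}^k\frac{(R_i-r_i)^2}{2r_i}\le2H^2\sum_{i=1}^k\Big(\frac1{r_i}-\frac1{R_i}\Big).\tag{4}$$
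Each term of the last sum is at most $1$, which proves (i).

Under the hypotheses of (ii), we claim that
$$\frac1{r_{i+1}}-\frac1t\le\frac{2(m_{i+1}-m_i)}{\delta}\qquad\text{for } i<k,\ t\in\Theta_{v_i}(x).\tag{5}$$
This is trivial if $r_{i+1}\ge t$. Otherwise, consider the wedge associated with $v_i$ and $t$. Its apex has height $Y=y+t\le2t$. By (3), its horizontal section at the height of $v_{i+1}$ has length at least $\delta(t-r_{i+1})/(2t)$. The left endpoint of this section is $x+m_ir_{i+1}$. The corner $v_{i+1}$ has the larger abscissa $x+m_{i+1}r_{i+1}$ and, by Lemma 2.2(iii), lies outside the wedge. Therefore
$$(m_{i+1}-m_i)\,r_{i+1}\ge\frac{\delta(t-r_{i+1})}{2t},$$
which is (5).

Letting $t\to R_i$ in (5) and summing, we find
$$\sum_{i=1}^k\Big(\frac1{r_i}-\frac1{R_i}\Big)\le\frac1{r_1}+\sum_{i=1}^{k-1}\Big(\frac1{r_{i+1}}-\frac1{R_i}\Big)\le1+\frac{2(m_k-m_1)}\delta\le9 .$$
Together with (4), this proves (ii). ∎

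We can now estimate the derivative of $F$ parallel to the door.

*Theorem 2.4:* For $|y|<1$, the function $x\mapsto F(x,y)$ is Lipschitz with constant $2(n+2)H^2$. Moreover,
$$\int_{-1/2}^{1/2}\int_{\mathbb R}|\partial_xF|^2\,dx\,dy\le C(h+1)H^2A(E).$$

*Proof:* We have
$$F(x,y)=\nu\{\ell_W^-(y)<x\}-\nu\{\ell_W^+(y)\le x\}.$$
Both terms are nondecreasing in $x$, so the first assertion follows from Lemma 2.3(i).

*Step 1: expanding the square.* Fix a smooth function $w:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Let $\psi_\epsilon\ge0$ be a standard even mollifier on $\mathbb R$, and put $\Psi=\psi_\epsilon*\psi_\epsilon$. Let $F_\epsilon$ be the convolution of $F$ with $\psi_\epsilon$ in the variable $x$. Then
$$\partial_xF_\epsilon(x,y)=-\int\sum_{\sigma=\pm}\sigma\,\psi_\epsilon\big(x-\ell_W^\sigma(y)\big)\,d\nu(W).$$
For a function $G$ on the $(a,m)$-plane, write
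$$G[W,W']=\sum_{\sigma,\sigma'=\pm}\sigma\sigma'\,G\big(\ell_W^\sigma-\ell_{W'}^{\sigma'}\big).$$
Since $\nu$ is finite, Fubini's theorem gives
$$\iint w(y)\,|\partial_xF_\epsilon|^2\,dx\,dy=\iint\Gamma[W,W']\,d\nu(W)\,d\nu(W'),\tag{6}$$
where
$$\Gamma(a,m)=\int w(y)\Psi(a+my)\,dy .$$
The function $\Gamma$ is even, so $\Gamma[W,W']$ is symmetric. We shall prove that, for every $W'$ and every $\epsilon$,
$$\int_{\{\delta_W\ge\delta_{W'}\}}\big|\Gamma[W,W']\big|\,d\nu(W)\le CH^2.\tag{7}$$
By symmetry, (6) is then at most $2CH^2\nu(\mathcal W)$. The theorem follows from (1) and Fatou's lemma as $\epsilon\to0$.

Fix $W'$, put $\delta=\delta_{W'}$, and split $\Gamma=\Gamma_0+\Gamma_1$, where $\Gamma_0(a,m)=w\big(m/(2\delta)\big)\Gamma(a,m)$.

*Step 2: nearly parallel sides.* Fix $\sigma$ and $\sigma'$. Let $\mathcal G$ consist of the wedges with $\delta_W\ge\delta$ and $|m_W^\sigma-m_{W'}^{\sigma'}|\le2\delta$. Since $\Psi\ge 0$ has integral $1$, Lemma 2.3(ii) yields
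$$\int_{\{\delta_W\ge\delta\}}\Gamma_0\big(\ell_W^\sigma-\ell_{W'}^{\sigma'}\big)\,d\nu\le\int w(y)\int_{\mathcal G}\Psi\big(\ell_W^\sigma(y)-\ell_{W'}^{\sigma'}(y)\big)\,d\nu\,dy\le36H^2 .$$
Thus $\Gamma_0$ contributes at most $144H^2$ to (7).

*Step 3: transversal sides.* The substitution $u=a+my$ shows that $\Gamma_1$ is the convolution, in the variable $a$, of $\Psi$ with
$$\kappa_\delta(a,m)=\Big(1-w\Big(\frac m{2\delta}\Big)\Big)\frac{w(-a/m)}{|m|},$$
understood to be zero at $m=0$. The function $\kappa_1$ is smooth, and it is homogeneous of degree $-1$ outside a compact set. Its Hessian is therefore $O(\|(a,m)\|^{-3})$ at infinity, and hence integrable. Since $\kappa_\delta(\ell)=\delta^{-1}\kappa_1(\ell/\delta)$,
$$\int_{\mathbb R^2}\|\nabla^2\Gamma_1\|\le\int_{\mathbb R^2}\|\nabla^2\kappa_\delta\|\le C/\delta.\tag{8}$$

The nonhorizontal lines through $q=(X,Y)\in E$ are $\ell_{q,a}=(a,(X-a)/Y)$, and $\|\partial_a\ell_{q,a}\|^2\le5/4$. Let $q$ and $q'$ be the apexes of $W$ and $W'$. The quantity $\Gamma_1[W,W']$ is a mixed second difference of $(a,a')\mapsto\Gamma_1(\ell_{q,a}-\ell_{q',a'})$, so
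$$\big|\Gamma_1[W,W']\big|\le\frac54\int_{a_{W'}^-}^{a_{W'}^+}\int_{a_W^-}^{a_W^+}\big\|\nabla^2\Gamma_1(\ell_{q,a}-\ell_{q',a'})\big\|\,da\,da' .$$
Now integrate over all $W$. Wedges with a common apex have disjoint intervals $(a_W^-,a_W^+)$. For fixed $Y$, the substitution $m=(X-a)/Y$ gives $dX\,da=Y\,dm\,da$. The variable $a'$ ranges over an interval of length $\delta$. Consequently, by (8),
$$\int\big|\Gamma_1[W,W']\big|\,d\nu(W)\le\frac54\,\delta\int_2^HY\,dY\int_{\mathbb R^2}\|\nabla^2\Gamma_1\|\le CH^2 .$$
This completes the proof of (7). ∎

## III. AN ENERGY BOUND FOR THE VISIBLE AREA

We now pass from one door to the whole environment. We divide the environment into sectors and look at each sector through two perpendicular doors.

### A. Polygonal environments

Suppose that an open disk $B$ contains no reflex vertex. Then each component $K$ of $Q\cap B$ is convex. This follows by applying, in smaller closed disks, the Tietze–Nakajima theorem that a closed, connected, locally convex subset of the plane is convex [9]. In particular, $S(p)\cap B=K$ for all $p\in K$.

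*Theorem 3.1:* Let $Q$ be a polygon with $n$ vertices, $h$ holes and diameter $D$, and let $T\subset Q$ be a Borel set. Let $p_0\in Q$, and assume that $B(p_0,2\rho)$ contains no reflex vertex. Let $U$ be the interior of $S(p_0)\cap B(p_0,\rho)$. Then $V_T$ is Lipschitz on $U$ with constant $CnD^2/\rho$, and
$$\int_U\|\nabla V_T\|^2\le C(h+1)\,D^2A(T).\tag{9}$$

*Proof:* First assume that $0\in Q$ and that $B(0,10)$ contains no reflex vertex. Put $K=S(0)\cap B(0,10)$ and $U_0=\mathring K\cap B(0,\frac12)$. We prove the estimates on $U_0$.

The part of $T$ in $B(0,10)$ contributes a constant to $V_T$ on $U_0$, and $\partial Q$ has zero area. Partition the rest of $T$ by eight sectors of aperture $\pi/4$ at the origin, and let $E$ be a nonempty piece. Rotate the coordinates so that the positive $y$-axis makes an angle $\pi/4$ with the bisector of the sector. There are two such rotations, and their $x$-axes are perpendicular. In either system, each $q=(X,Y)\in E$ satisfies
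$$D\ge Y\ge\|q\|\cos(3\pi/8)\ge\|q\|/3>2 .$$
For $p=(x,y)\in U_0$, the segment $[p,q]$ reaches height $2$ at the point $z=(1-\tau)p+\tau q$, where
$$\tau=\frac{2-y}{Y-y}\le\frac5{2Y}.$$
Hence $\|z\|\le\frac12+\frac{15}2=8$.

Take $e=\mathring K\cap\{y=2\}$ and $H=D$. If $p$ sees $q$, then $[p,q]$ remains in $K$ beyond $z$. Since $p\in\mathring K$ and $K$ is convex, $z\in e$. In particular, $V_E=0$ on $U_0$ if $e$ is empty.

Suppose that $e$ is nonempty. If $p$ sees $q$, then Lemma 2.2(ii) gives $z\in J(q)$, unless $q$ lies on one of the finitely many lines joining $p$ to a corner. Conversely, if $z\in J(q)$, then $[p,z]\subset K$, and so $p$ sees $q$. Therefore $V_E=F$ on $U_0$.

Theorem 2.4, applied in both coordinate systems, controls $V_E$ in two perpendicular directions. Since $U_0$ is open and convex, $V_E$ is Lipschitz there with constant $CnD^2$, and
$$\int_{U_0}\|\nabla V_E\|^2\le C(h+1)D^2A(E).$$
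Summing over the eight pieces gives the corresponding estimates for $V_T$.

In the general case, let $p_1\in U$. The disk $B(p_1,\rho)$ contains no reflex vertex, and $U\subset S(p_1)$. Both sides of (9) scale as the fourth power of length. After rescaling, the case just treated therefore gives both assertions on $U\cap B(p_1,\rho/20)$. The convex set $U$ is covered by at most $41^2$ such disks, and the theorem follows. ∎

The set $T$ allows for the target regions considered in [2]. For $T=Q$ we record a tail bound, a bound on the effect of a position error, and a global estimate.

*Corollary 3.2:* Put $\mathcal E=(h+1)D^2A(Q)$.

(i) For $U$ as in Theorem 3.1 and $\lambda>0$, the set $\{p\in U\mid\|\nabla V(p)\|\ge\lambda\}$ has area at most $C\mathcal E/\lambda^2$.

(ii) If $B(p_0,2\rho)\subset Q$ and $\|\xi\|\le\rho/2$, then
$$\int_{B(p_0,\rho/2)}|V(p+\xi)-V(p)|^2\,dp\le C\mathcal E\,\|\xi\|^2 .$$

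(iii) With $d(p)=\operatorname{dist}(p,\partial Q)$,
$$\frac1{A(Q)}\int_Qd(p)^2\,\|\nabla V(p)\|^2\,dp\le C\mathcal E .$$

*Proof:* Statement (i) is Chebyshev's inequality. For (ii), integrate $\nabla V$ along $[p,p+\xi]$ and use the Cauchy–Schwarz inequality. For (iii), apply (9) with $\rho=d(p_0)/2$ and integrate over $p_0\in\mathring Q$. A given $p$ belongs to $B(p_0,d(p_0)/2)$ whenever $\|p_0-p\|<d(p)/3$, and these points $p_0$ fill an area $\pi d(p)^2/9$. ∎

### B. Environments with arbitrary boundary

Since (9) does not involve $n$, it passes to limits of polygons. For a bounded open set $\Omega$ and $p\in\Omega$, put $V_\Omega(p)=A(\{q\mid[p,q]\subset\Omega\})$.

*Theorem 3.3:* Let $\Omega\subset\mathbb R^2$ be a bounded connected open set of diameter $D$ whose complement has $h<\infty$ bounded components. Then $V_\Omega$ belongs to $W^{1,2}_{\rm loc}(\Omega)$ and is differentiable almost everywhere. Whenever $B(p_0,2\rho)\subset\Omega$,
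$$\int_{B(p_0,\rho)}\|\nabla V_\Omega\|^2\le C(h+1)D^2A(\Omega).$$

*Proof:* Every compact subset of $\Omega$ lies in the interior of a polygon contained in $\Omega$: take a slightly enlarged connected union of squares from a fine grid. Fill in those holes of this polygon that lie in $\Omega$. Each remaining hole contains a bounded component of $\mathbb R^2\setminus\Omega$, so at most $h$ remain.

We obtain polygons $Q_i\subset\Omega$, with at most $h$ holes, that eventually contain any given compact subset of $\Omega$. Their visible area functions converge to $V_\Omega$ pointwise and boundedly. For $\rho'<\rho$ and large $i$, Theorem 3.1 applies to $Q_i$ on $B(p_0,\rho')$. Weak compactness in $L^2$ gives the estimate for $V_\Omega$ on that disk, and we let $\rho'\to\rho$.

To prove differentiability, translate and rescale so that $B(0,10)\subset\Omega$. Define wedges with $\Omega$ in place of $\mathring Q$. The proof of Lemma 2.2(i) is unchanged, so $\nu$ is finite. As in the proof of Theorem 3.1, $V_\Omega$ equals on $B(0,\frac12)$ a constant plus eight functions of the form (2).

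For one such function $F$, define a finite measure $\omega$ on $B(0,1)$ by
$$\omega(Z)=\int\operatorname{length}(Z\cap\partial W)\,d\nu(W).$$
Let $p\in B(0,\frac12)$ and $0<r=\|p'-p\|<\frac14$. If $W$ contains exactly one of $p$ and $p'$, then a side of $W$ meets $[p,p']$, and so has length at least $2r$ in $B(p,2r)$. Hence
$$|F(p')-F(p)|\le\frac{\omega(B(p,2r))}{2r}.$$
By the differentiation theorem for measures [10], $\omega(B(p,2r))=O(r^2)$ as $r\to0$ for almost every $p$. Stepanov's theorem [11, 3.1.9] states that a function is differentiable at almost every point at which its difference quotients remain bounded. Thus $F$ is differentiable almost everywhere in $B(0,\frac12)$. ∎

## IV. ENVIRONMENTS WITH A STEEP VISIBLE AREA

We now show that Theorem 3.1 is sharp. Let $M_s(n,h)$ be the supremum of $\|\nabla V\|_{L^s(B(0,1))}$ over the polygons that have at most $n$ vertices, at most $h$ holes and diameter at most $9$, and that contain $B(0,2)$.

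*Theorem 4.1:* The following estimates hold with absolute constants.

(i) If $2\le s\le\infty$ and $n\ge20$, then $c\,n^{1-2/s}\le M_s(n,0)\le C\,n^{1-2/s}$.

(ii) If $1\le s\le2$, $h\ge0$ and $n\ge4h+20$, then $c\sqrt{h+1}\le M_s(n,h)\le C\sqrt{h+1}$.

Both upper bounds follow from Theorem 3.1 and Hölder's inequality. The lower bounds are proved in the next two subsections.

### A. A fan of corridors

For $k\ge4$, let $Q_k$ be the union of the square $[-2,2]^2$ and the disjoint corridors
$$P_j=\Big\{(x,y)\ \Big|\ 2\le y\le4,\ \ \frac jk\le\frac xy\le\frac{2j+1}{2k}\Big\},\qquad0\le j<k .$$
This is a simple polygon with $4k+4$ vertices and diameter less than $9$. All of it is visible from the origin.

*Proof of Theorem 4.1(i):* Let $q=(X,Y)\in P_j$ with $Y>3$. The segment from $(3/k,0)$ to $q$ reaches height $2$ at the abscissa
$$\frac{2X}Y+\frac3k\Big(1-\frac2Y\Big)>\frac{2j+1}k .$$
It misses the mouth of $P_j$, so $q$ is hidden. The points with $Y>3$ have area $7/(4k)$ in each corridor. Therefore
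$$V(0,0)-V(3/k,0)\ge7/4.\tag{10}$$

By Theorem 3.1, $V$ is Lipschitz on $B(0,1)$ with constant $L=C_1k$, where $C_1\ge1$ is absolute. For $|y|\le3/(8L)$, it follows that $V(0,y)-V(3/k,y)\ge1$. The points of $[0,3/k]\times\{y\}$ at which $|\partial_xV|<k/6$ account for at most $\frac12$ of this difference. The other points must have total length at least $1/(2L)$. Integrating over $y$ gives
$$A\big(\{p\in B(0,1)\mid\|\nabla V(p)\|\ge k/6\}\big)\ge\frac{3}{8C_1^2k^2}.\tag{11}$$
Hence $\|\nabla V\|_{L^s(B(0,1))}\ge ck^{1-2/s}$ for all $1\le s\le\infty$. Take $k=\lfloor n/4\rfloor-1$. ∎

Inequality (11) also shows that the rate $\lambda^{-2}$ in Corollary 3.2(i) is optimal.

*Remark 4.2:* The exponent in Theorem 3.3 cannot be raised, even for a single star-shaped domain. For $i\ge1$, put $k_i=2^{2^i}$ and keep the corridors of $Q_{k_i}$ with $2^{-i}\le j/k_i<2^{1-i}$. Let $\Omega$ consist of the open square, the interiors of all these corridors, and their open mouths. On $B(0,1)$, the function $V_\Omega$ is a uniformly convergent sum of continuous functions. The proof of (10) gives $V_\Omega(0,0)-V_\Omega(3/k_i,0)\ge\frac74\,2^{-i}$. Thus $V_\Omega$ is continuous, but not Hölder continuous, at the origin. By Morrey's inequality [10], it does not belong to $W^{1,s}_{\rm loc}(\Omega)$ for any $s>2$.

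The fan also shows that (9) depends on cancellation. As in [1], call a reflex vertex $v$ an *anchor* of $p$ if it is visible from $p$ and the line of sight continues in $Q$ beyond $v$. Let $L_v(p)>0$ be the length of that continuation. At almost every $p$, the gradient of $V$ is a sum of one vector for each anchor [1, eq. (1)], and this vector has length $L_v(p)^2/(2\|p-v\|)$. Let $\Lambda(p)$ be the sum of these lengths.

*Lemma 4.3:* In $Q_k$ with $k>16$, one has $\int_{B(0,1)}\Lambda^2\ge\frac18\log(k/16)$.

*Proof:* Let $p=-t(m,1)$, where $8/k\le t\le\frac12$ and $\frac14\le m\le\frac34$. The line from $p$ through the reflex vertex $v_j=(2j/k,2)$ has slope
$$\frac jk+\Big(m-\frac jk\Big)\frac t{2+t}.$$
If $0<mk-j\le2/t$, this exceeds $j/k$ by a positive amount no larger than $1/k$. The line then runs inside $P_j$ up to height $4$. So $v_j$ is an anchor with $L_{v_j}(p)\ge2$ and $\|p-v_j\|\le4$, and it contributes at least $\frac12$ to $\Lambda(p)$.

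There are at least $1/t$ such indices $j$, all in $[0,k)$. Hence $\Lambda(p)\ge1/(2t)$. Integrating the square against the area element $t\,dm\,dt$ gives the claim. ∎

### B. Two fences

*Proof of Theorem 4.1(ii):* By Hölder's inequality it suffices to take $s=1$. For $h\le8$, use $Q_4$ and (11). For $h\ge9$, put
$$k=\lfloor h/3\rfloor,\qquad b=\frac1{2k},\qquad I_j=[2jb,(2j+1)b].$$
In the room $R=[-2,2]\times[-2,5]$, place a front fence with pickets $I_j\times\{3\}$, for $-k\le j<k$. Given signs $\sigma=(\sigma_0,\dots,\sigma_{k-1})$, place a back fence with pickets $I_j\times\{4\}$ for those $j$ with $\sigma_j=1$. Thicken each picket upward into a rectangular hole of height $\epsilon<1$. The resulting polygon $Q_{\sigma,\epsilon}$ has at most $3k$ holes and $12k+4$ vertices, so it is admissible.

Let $p=(x,y)$ lie in $\Pi=(-\frac12,\frac12)^2\subset B(0,1)$. As $\epsilon\to0$, the area visible from $p$ converges boundedly to the area $V_\sigma(p)$ of the set of $q\in R$ such that $[p,q]$ misses all pickets. Let $f_j(p)$ be the area of the set of $q\in R$ such that $[p,q]$ misses the front fence and meets $I_j\times\{4\}$. These sets are disjoint for distinct $j$, so
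$$V_{-\sigma}-V_\sigma=\sum_{j=0}^{k-1}\sigma_jf_j .$$

Put $\theta=(3-y)/(4-y)\in[\frac57,\frac79]$. For $u\in[0,1]$, the ray from $p$ through $(u,4)$ reaches height $3$ at the abscissa $\theta u+(1-\theta)x\in[-1,1]$, and it leaves $R$ through the top side. Let $g$ be the indicator function of $(b,2b)+2b\mathbb Z$, which describes the gaps of the front fence. Then
$$f_j(p)=\gamma\int_{I_j}g\big(\theta u+(1-\theta)x\big)\,du,\qquad\gamma=\int_4^5\frac{Y-y}{4-y}\,dY\ge1 .$$
With $t=2jb\theta+(1-\theta)x$, it follows that almost everywhere
$$\partial_xf_j=\gamma\,\frac{1-\theta}\theta\,\big(g(t+\theta b)-g(t)\big).$$

The function $|g(t+\theta b)-g(t)|$ has period $b$ and mean $\theta$. As $x$ ranges over $(-\frac12,\frac12)$, the variable $t$ covers an interval of length $1-\theta\ge\frac29>b$. At least half of this interval consists of whole periods. Therefore $\int_{-1/2}^{1/2}|\partial_xf_j|\,dx\ge(1-\theta)/2$, and $\int_\Pi|\partial_xf_j|\ge\frac19$.

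For independent uniform signs and real numbers $c_j$, the Khintchine and Cauchy–Schwarz inequalities give
$$\mathbb E\Big|\sum_j\sigma_jc_j\Big|\ge\Big(\frac13\sum_jc_j^2\Big)^{1/2}\ge\frac1{\sqrt{3k}}\sum_j|c_j| .$$
Hence some choice of $\sigma$ satisfies
$$\int_\Pi|\partial_x(V_{-\sigma}-V_\sigma)|\ge\frac{\sqrt k}{9\sqrt3}>\frac{\sqrt k}{16}.$$
Total variation is lower semicontinuous under $L^1$ convergence [10]. For small $\epsilon$, one of $Q_{\sigma,\epsilon}$ and $Q_{-\sigma,\epsilon}$ therefore has $\int_\Pi\|\nabla V\|\ge\sqrt k/32$. Since $k\ge(h+1)/4$, the proof is complete. ∎

## V. CONCLUSIONS

For a given diameter and a given clearance from the reflex vertices, the mean-square slope of the visible area is controlled by the number of obstacles alone. Adding vertices can make the visible area steep, but only on a small set. Adding $h$ obstacles can raise its average slope to order $\sqrt h$, and no further.

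Two questions remain open. For $s>2$ and $h>0$, Theorem 3.1 gives $M_s(n,h)\le C(h+1)^{1/s}n^{1-2/s}$, and we have not determined the exact joint dependence on $n$ and $h$. We also do not know the smallest power of the distance to the boundary for which a global estimate like Corollary 3.2(iii) holds.
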